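# The Cost of Computing Brascamp–Lieb Constants from the Fixed-Point Map in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weber and Sra compute Brascamp–Lieb constants by iterating a matrix map $G$. For simple data in dimension $d$ with a fixed point between $\delta I$ and $\Delta I$, they state an iteration bound logarithmic in $d$, $\Delta/\delta$ and the inverse accuracy $1/\epsilon$. We show that this bound cannot hold, and we determine the correct order in high dimension. For every sufficiently large $\Delta/\delta$, every $\epsilon>0$ and all sufficiently large $d$, the best coordinate-free deterministic method uses
$$\Theta\big(\sqrt{d/\epsilon}\,\log^{3/2}(\Delta/\delta)\big)$$
evaluations of $G$ and of the objective. When $\epsilon/d$ is small and fixed and $d$ is large, the same bound holds for arbitrary deterministic methods. In that regime the lower bound also covers randomized methods with finite-precision answers and queries of bounded condition number. Finally, we answer Weber and Sra's question on strict contractivity in Hilbert's metric.

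## 1 Introduction

Brascamp and Lieb [5] placed the inequalities of Hölder, Young and Loomis–Whitney in a single family. A member of this family is given by a *datum*: matrices $A_j\in\mathbb R^{d\times d_j}$ of full column rank and weights $w_j>0$ with $\sum_jw_jd_j=d$.

**Definition 1 (Brascamp–Lieb constant).** The constant $\mathrm{BL}$ of a datum is the least $C\in(0,\infty]$ such that
$$\int_{\mathbb R^d}\prod_jf_j(A_j^Tx)^{w_j}\,dx\le C\prod_j\Big(\int f_j\Big)^{w_j}$$
for all nonnegative integrable $f_j$.

Lieb's theorem [18] gives $\log\mathrm{BL}=-\frac12\inf_{X\succ0}F(X)$, where
$$F(X)=\sum_jw_j\log\det(A_j^TXA_j)-\log\det X .$$
The minimizers of $F$ are the fixed points of
$$G(X)=T(X)^{-1},\qquad T(X)=\sum_jw_jA_j(A_j^TXA_j)^{-1}A_j^T .$$
Weber and Sra [21] study Picard iterations built from $G$ in the Thompson metric. They assume a fixed point with $\delta I\preceq X^*\preceq\Delta I$. Since $G$ is homogeneous, only
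$$R=\tfrac12\log(\Delta/\delta)$$
matters. Their Theorem 16 states an iteration count logarithmic in $d$, $\Delta/\delta$ and $1/\epsilon$. This leads to the following question.

**Problem 2.** An unknown simple datum on $\mathbb R^d$ has a fixed point with $e^{-R}I\preceq X^*\preceq e^RI$. One *evaluation* returns $F(X)$ and $G(X)$ at a chosen $X\succ0$. Given $d$, $R$ and $\epsilon$, how many evaluations are needed to find $\min F$ within $\epsilon$, and hence $\mathrm{BL}$ within a factor $e^{\epsilon/2}$?

### 1.1 Our approach

We construct two data that have different constants but give the same answers for a long time.

In the first datum, $F$ decreases when $X$ shrinks a hidden subspace, the graph of an operator $Z$. To shrink it by $e^{-t}$, a method must know $Z$ to precision about $e^{-t}$. The operator $Z$ is a sum over the $k\asymp R$ levels of a tree, with geometrically decreasing coefficients. Each new level becomes visible only after information has gone round a cycle of length $N$.

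The second datum stops the decrease early. It does so with a term that can be detected only after half of the levels are visible, which takes $Nk/2$ evaluations.

The hidden subspace occupies a constant fraction of the dimension, because we let the tree act on its subsets. As a result the two minima differ by about $kd/N^2$, and we can take $N\asymp\sqrt{Rd/\epsilon}$.

### 1.2 Summary of contributions

1. We prove a lower bound of order $R^{3/2}\sqrt{d/\epsilon}$ for Problem 2, for large $R$ and large $d$. It covers three classes of methods, each with its own condition on the dimension (Theorem 5).
2. We give a method that attains this order in every dimension, for $R\ge1$ and $\epsilon\le dR$ (Theorem 6).
3. We deduce that the iteration bound of [21] fails (Corollary 7). We also show that $\lfloor d/2\rfloor$ is exactly the number of steps after which $G$ strictly contracts Hilbert's metric for all simple data (Proposition 8).

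### 1.3 Outline

Section 2 fixes notation and Section 3 states the results. Section 4 discusses earlier work. Section 5 proves the two bounds, Section 6 treats the Picard iterations of [21], and Section 7 lists limitations.

## 2 Background and notation

### 2.1 Thompson geometry

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The Thompson metric is $\delta_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$. Hilbert's projective metric is $\delta_H(X,Y)=\log(b/a)$, where $a,b$ are the best constants in $aX\preceq Y\preceq bX$. Every summand of $T$ reverses the Löwner order and is homogeneous of degree $-1$.

### 2.2 Brascamp–Lieb data

A datum is *simple* [4] if $\dim V<\sum_jw_j\dim A_j^TV$ for every nonzero proper subspace $V$.

We call $g$ a *frame* for $X$ if $X=g^Tg$. Let $P_j$ be the orthogonal projection onto the range of $gA_j$, and put
$$S_g=gT(X)g^T=\sum_jw_jP_j,\qquad \operatorname{tr}S_g=d .$$
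The next two lemmas are standard; compare [1, 4].

**Lemma 3.** For symmetric $H$, the function $\varphi(t)=F(g^Te^{tH}g)$ satisfies
$$\varphi'(0)=\langle S_g-I,H\rangle,\qquad \varphi''(0)=\mathcal E(H):=\sum_jw_j\|(I-P_j)HP_j\|_F^2,\qquad |\varphi'''|\le2\|H\|\varphi'' .$$
In particular $\varphi$ is convex, and for all $Y\succ0$,
$$F(Y)\ge F(X)-\|S_g-I\|_1\,\delta_T(X,Y).\tag{2.1}$$

*Proof.* Let $P(t)$ project onto the range of $e^{tH/2}gA_j$, and put $K=(I-P)HP$. Then $P'=\frac12(K+K^T)$. The first three derivatives of the $j$th log-determinant are therefore $\operatorname{tr}PH$, $\|K\|_F^2$ and $\operatorname{tr}K^THK-\operatorname{tr}KHK^T$. The term $\log\det X$ is affine in $t$. ∎

**Lemma 4.** Suppose that $S_g=I$ and that no orthogonal projection other than $0$ and $I$ commutes with all $P_j$. Then the datum is simple.

*Proof.* Let $\Pi$ project onto $g^{-T}V$. Then
$$\dim V=\sum_jw_j\operatorname{tr}\Pi P_j\Pi\le\sum_jw_j\operatorname{rank}P_j\Pi=\sum_jw_j\dim A_j^TV .$$
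Equality makes each $\Pi P_j\Pi$ a projection, so that $\Pi$ commutes with $P_j$. ∎

### 2.3 Methods

A method chooses each query from the earlier queries and answers, using unlimited computation.

A deterministic method is *coordinate-free* if conjugating all earlier queries and matrix answers by an orthogonal matrix conjugates the next query by that matrix. Its first query is therefore scalar. When started at $I$, the iterations of [21] are coordinate-free, as are Riemannian gradient, conjugate gradient and accelerated gradient methods.

An answer $(\hat F,\hat G)$ has *precision* $\tau\in(0,1]$ if $|\hat F-F(X)|\le\tau d$ and $\delta_T(\hat G,G(X))\le\tau$. A method working at precision $\tau$ must succeed for every choice of such answers. A randomized method must succeed with probability at least $2/3$.

## 3 Overview of our results

Write $\alpha=\epsilon/d$ and $C_R=\exp(e^R)$. Accuracy $\alpha d$ in $F$ means a factor $e^{\alpha/2}$ in $\mathrm{BL}^{1/d}$.

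**Theorem 5 (Lower bound).** There are absolute constants $c,R_0>0$ with the following property. Let $R\ge R_0$ and $\alpha\le e^{-R}$. Then Problem 2 requires at least
$$c\,R^{3/2}\sqrt{d/\epsilon}$$
evaluations in the worst case for each of the following classes.

- **(a)** Coordinate-free methods with exact answers, provided $d\epsilon\ge C_R$.
- **(b)** All deterministic methods with exact answers, provided $d$ exceeds a threshold that depends only on $R$ and $\alpha$.
- **(c)** All randomized methods working at precision $\tau$ whose queries have condition number at most $\kappa$, provided $d\ge C_R\,\alpha^{-2}(\kappa/\tau)^3$.

**Theorem 6 (Upper bound).** Let $R\ge1$ and $\epsilon\le dR$. A coordinate-free method solves Problem 2 with $O(R^{3/2}\sqrt{d/\epsilon})$ evaluations. It works at precision $\tau=c'(\alpha/R)^2$, for an absolute constant $c'>0$, and its queries have condition number at most $e^{5R}$.

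Thus (a) and (b) are tight up to an absolute constant. So is (c), when $\tau\le c'(\alpha/R)^2$ and $\kappa\ge e^{5R}$.

Besides $G$, Weber and Sra consider the maps
$$G_t(X)=(1-t)X+tG(X),\qquad G_\mu(X)=(\mu I+T(X))^{-1},\qquad \tilde G(X)=G(X)/\|G(X)\| .$$

**Corollary 7.** Under the hypotheses of Theorem 5(a), there is one datum as in Problem 2 on which all four iterations, started at $I$, satisfy $F(X_i)>\min F+2\epsilon$ for every $i<cR^{3/2}\sqrt{d/\epsilon}$. This holds for all $t\in(0,1)$ and $\mu>0$.

They also ask whether $\tilde G$ strictly contracts Hilbert's metric [21, Section 6].

**Proposition 8.** Let $d\ge2$ and $q=\lfloor d/2\rfloor$. For every simple datum and all non-proportional $X,Y\succ0$,
$$\delta_H(\tilde G^q(X),\tilde G^q(Y))<\delta_H(X,Y).$$
For every $d$, this fails with $q-1$ in place of $q$. Hence $\tilde G$ is strictly contractive for all simple data exactly when $d\le3$.

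## 4 Related work

Garg, Gurvits, Oliveira and Wigderson [14] compute Brascamp–Lieb constants through operator scaling. Franks and Reichenbach [13] prove diameter and margin barriers for related scaling problems. Those barriers show that certain parameters can be bad, whereas we fix the diameter and count evaluations.

The closest lower bounds concern general geodesically convex functions. Hamilton and Moitra [15] and Criscitiello and Boumal [8] showed that negative curvature obstructs acceleration. In [9], Criscitiello and Boumal proved bounds in which the radius enters additively, and conjectured that it enters multiplicatively. For Lipschitz functions on hyperbolic space this has since been proved [7, 23]. The hard functions in these papers are not Brascamp–Lieb objectives. The distinction matters, because structured classes can have curvature-free rates under suitable oracles [10].

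Our bound lies strictly between the flat and the general Riemannian rates. The Riemannian distance from $I$ to $X^*$ can be $R\sqrt d$. For a $1$-smooth objective, Euclidean acceleration would then give $R\sqrt{d/\epsilon}$. The Riemannian bound of Kim and Yang [16], as refined in [9], gives $R^{3/2}d^{3/4}/\sqrt\epsilon$ up to logarithms. For Brascamp–Lieb constants, the loss relative to the flat rate is the square root of the *Thompson* radius.

Several of our tools are borrowed. Resisting oracles go back to Nemirovski and Yudin [19], and random rotations are used against randomized methods in [22]. Information exchanged in rounds, and delayed by a long path, underlies lower bounds in distributed optimization [3, 20]. Subspaces on which several matrices compress to scalars appear in [17]. Theorem 6 combines the box-constrained Newton method of [1, 2, 6] with an accelerated inner solver [11].

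## 5 Proofs of the results

In Sections 5.1–5.4, $k$ is an integer larger than an absolute constant and $N\ge e^{2k}$ is an integer. Constants in $O(\cdot)$ are absolute. The symbol $o(1)$ refers to $k\to\infty$, uniformly in all other parameters.

### 5.1 Construction of the hard data

**The tree.** Take the ball of radius $k$ in the 3-regular tree, with edges properly colored by $c\in\{1,2,3\}$. It has $n=3\cdot2^k-2$ vertices, and $n+1\le e^k$. Let $|v|$ be the depth of $v$. Let $c(v)$ be its neighbor along color $c$, or $v$ itself if it has none. Then $\sum_c(|c(v)|-|v|)$ equals $3$ at the root, $1$ at the other inner vertices, and $-1$ at the leaves.

Let $\mathcal H$ have an orthonormal basis $e_x$ indexed by the subsets $x$ of the vertex set. Define:

- $\pi_v$, the projection onto the span of the $e_x$ with $v\in x$;
- $a_v$, by $a_ve_x=e_{x\cup\{v\}}$ if $v\notin x$, and $a_ve_x=0$ otherwise;
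- $U_c$, the involution $U_ce_x=e_{c(x)}$.Put
$$K_c=\sum_v(|c(v)|-|v|)\pi_v,\qquad \Lambda=\sum_cK_c,\qquad Z=\sum_ve^{|v|-k}a_v,\qquad Z_0=\sum_{v\text{ leaf}}a_v .$$
The diagonal matrix $\Lambda$ has integer entries in $(-n,n)$. Let $\mathcal H_\theta$ be the sum of its eigenspaces with eigenvalue at least $\theta$.

Conjugation by $e^{K_c}$ multiplies $a_v$ by $e^{|c(v)|-|v|}$, and for an inner vertex $v$ the operator $a_v$ raises $\Lambda$ by at least one. Hence
$$U_cK_cU_c=-K_c,\qquad U_ce^{K_c}Z=ZU_ce^{K_c},\qquad (Z-Z_0)\mathcal H_\theta\subset\mathcal H_{\theta+1}.\tag{5.1}$$
In particular $\operatorname{tr}\Lambda=0$.

**The core.** The core space is an orthogonal sum of copies of $\mathcal H\oplus\mathcal H$, called *nodes*. There is a hub $o$, a reservoir $*$, and a node $(c,i)$ for each color $c$ and each $1\le i<N$. We identify $(c,0)$ and $(c,N)$ with $o$. The dimension is $d_0=(3N-1)2^{n+1}$. Operators on $\mathcal H$ act on both halves of a node.

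We specify each $A_j$ as an orthonormal basis of a subspace, and omit zero subspaces. A *link* from node $p$ to node $q$, with invertible matrix $B$ and weight $w$, consists of the two subspaces $\{(x,\pm Bx)\}$ of $p\oplus q$, each with weight $w$. We say that it *charges* $w$ to each end.

Put $\eta=1/(4N)$, $\lambda=10n\eta$ and $b=5k$. Let $W$ be the set of vertices of depth $\lfloor k/2\rfloor$. The *plain core* consists of items 1, 2, 3 and 5 below. The *probed core* also contains item 4.

1. *Cycles.* For each $c$ and $0\le i<N$, a link of weight $1/8$ from $(c,i)$ to $(c,i+1)$. Its matrix is $e^{K_c/N}$, except that the last link of the cycle has matrix $U_ce^{K_c/N}$.
2. *Flag.* For each integer $\theta\in[-n,n]$, the hub subspace $\{(x,y+Z_0x):x\in\mathcal H_\theta,\ y\in\mathcal H_{\theta+1}\}$, with weight $\eta$. Together these charge $\eta(n+\frac12)$ to the hub.
3. *Barrier.* Two links of weight $\lambda$ from $o$ to $*$, with matrices $e^bI$ and $e^{-b}I$.
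4. *Probe.* For each $v\in W$, the kernel and the range of $\pi_v$ in the hub, each with weight $\eta/|W|$. Together these charge $\eta$ to the hub.
5. *Filling.* Each node $p$ itself, with weight $1-\sigma_p$ minus its total charge. Here $\sigma_*=\frac12$, and $\sigma_p=\beta$ otherwise, where $\beta\in(0,\frac18)$ is fixed in Lemma 10.

All weights are positive, because $n\eta=o(1)$.

**The data.** Let $d\ge d_0$ and $M=\lfloor d/d_0\rfloor$. Write $\mathbb R^d$ as the sum of $\mathbb R^{d_0}\otimes\mathbb R^M$ and a padding space. Let $J$ be an orthogonal map of the first summand that preserves $p\otimes\mathbb R^M$ for every node $p$, and put $J_rx=J(x\otimes e_r)$.

For $\mathcal I\subset\{1,\dots,M\}$, the datum $\mathcal D(J,\mathcal I)$ consists of three parts:

- for each $r$, the image under $J_r$ of a core, which is probed exactly when $r\in\mathcal I$;
- the padding space, with weight $1-\beta$;
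- the $2^d$ unit vectors $a=(\operatorname{tr}\Sigma)^{-1/2}\Sigma^{1/2}s$, for $s\in\{\pm1\}^d$, each with weight $2^{-d}\operatorname{tr}\Sigma$. The diagonal matrix $\Sigma$ equals $\frac12$ on the reservoirs and $\beta$ elsewhere.

Let $T_0$ be the contribution of the third part to $T$, and let $T_1=T-T_0$. In each of items 1–4, the sum of weight times dimension equals the total charge times the dimension of a node. Hence $\sum_jw_jd_j=d$.

**Forces.** Let $g$ be a frame that is block diagonal with respect to the nodes of all copies and the padding. The *force* of an item is its contribution to $S_g$, minus its charges times the identities of the charged nodes. Thus
$$gT_1(X)g^T=I-\Sigma+\text{(sum of the forces of items 1–4)}.$$
For a link, put $\tilde B=g_qBg_p^{-1}$. The off-diagonal blocks of its two projections cancel, and its force is
$$-w\tanh\big(\tfrac12\log\tilde B^T\tilde B\big)\ \text{ at }p,\qquad w\tanh\big(\tfrac12\log\tilde B\tilde B^T\big)\ \text{ at }q.\tag{5.2}$$
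Suppose that $\tilde B=B$ for all cycle links. By (5.1) and (5.2), their forces cancel at the nodes other than the hub, and at the hub they add up to
$$-\tfrac14\sum_c\tanh(K_c/N)=-\eta\Lambda+O(\eta e^{-k}).\tag{5.3}$$
Here we used $|\tanh u-u|\le|u|^3/3$ and $n^3/N^2\le e^{-k}$.

### 5.2 Location of the fixed point

**Lemma 9.** Every $\mathcal D(J,\mathcal I)$ is simple and has a fixed point with $\delta_T(X^*,I)\le11k$.

*Proof.* Let $X_+$ equal $4I$ on the reservoirs and $4e^{2b}I$ elsewhere, and let $X_-=X_+^{-1}$. The order interval $[X_-,X_+]$ lies within distance $11k$ of $I$.

At $X_\pm$, in the frames $X_\pm^{1/2}$, the cycles and the flag exert a force only at the hub. Its norm is at most $3n\eta+(n+\frac12)\eta\le\lambda/2$. The probe exerts no force. By (5.2), the barrier exerts $\pm\lambda\tanh2b$ at the hub and $\mp\lambda\tanh2b$ at the reservoir. Since $\tanh2b\ge\frac12$ and $\lambda\le\frac14$, checking node by node gives
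$$T_1(X_+)+\tfrac12\Sigma\succeq X_+^{-1},\qquad T_1(X_-)+2\Sigma\preceq X_-^{-1}.\tag{5.4}$$

Now let $X\in[X_-,X_+]$, and let $\xi(X)=\mathbb E\,a^TXa$, with $s$ uniform. The usual moment bounds for random signs give
$$\operatorname{Var}(a^TXa)\le\frac{2\|X\|^2}{\operatorname{tr}\Sigma},\qquad (\operatorname{tr}\Sigma)^2\,\mathbb E(a^Tu)^4\le3(u^T\Sigma u)^2 .$$
Also $a^TXa\ge e^{-11k}$. By Cauchy–Schwarz,
$$|u^T(\xi T_0-\Sigma)u|=\operatorname{tr}\Sigma\,\Big|\mathbb E\,(a^Tu)^2\,\frac{\xi-a^TXa}{a^TXa}\Big|\le\frac{\sqrt6\,e^{22k}}{\sqrt{\operatorname{tr}\Sigma}}\,u^T\Sigma u .$$
As $\operatorname{tr}\Sigma\ge2^n$, we get $\frac12\Sigma\preceq\xi(X)T_0(X)\preceq2\Sigma$ for large $k$.

By (5.4) and the monotonicity of $T_1$, the map $X\mapsto(T_1(X)+\xi(X)T_0(X))^{-1}$ sends $[X_-,X_+]$ into itself. Brouwer's theorem gives a fixed point $X^*$. Multiplying the equation for $(X^*)^{-1}$ by $X^*$ and taking traces gives
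$$d=(d-\operatorname{tr}\Sigma)+\xi(X^*)\operatorname{tr}\Sigma .$$
So $\xi(X^*)=1$, and $X^*$ is a fixed point of $G$.

In a frame $g$ for $X^*$, a projection that commutes with all $P_j$ has every $g\Sigma^{1/2}s$ as an eigenvector. The sign vectors $\mathbf 1-2e_i$ form a basis, and their sum is a nonzero multiple of the sign vector $\mathbf 1$. So the projection is scalar, and Lemma 4 applies. ∎

### 5.3 Separation of the constants

**Lemma 10.** There is $\beta$, depending only on $k,N,d$, with the following property. For every $J$ and every $\mathcal I$ with $|\mathcal I|\ge0.99M$, the objectives $F$ of $\mathcal D(J,\emptyset)$ and $F'$ of $\mathcal D(J,\mathcal I)$ satisfy
$$\min F'-\min F\ge\frac{kd}{96N^2}.$$

*Proof.* By Lemma 9, we may take both minima over the Thompson ball of radius $11k$ about $I$. The objectives are jointly continuous in $(\beta,J,X)$, up to and including $\beta=0$. By compactness it suffices to show that, for $\beta=0$, the minima over this ball differ by at least $0.6k\omega$, where
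$$\omega=\eta2^nM\ge\frac{d}{48N^2}.$$

*A curve of metrics.* Put $Z_{(c,i)}=e^{iK_c/N}Ze^{-iK_c/N}$ for $0\le i<N$, so that $Z_o=Z$. Each of these is a sum of the $a_v$ with coefficients in $(0,1]$, so it has norm at most $n$.

For $0\le t\le3k$, define the frame $g_t$ to be the identity on the reservoirs and the padding. On every other node $p$ of every copy, let
$$g_t(x,y)=(e^{-t}x,\ y-Z_px).$$
Then $X(t)=g_t^Tg_t$ satisfies $\delta_T(X(t),I)\le2t+2k\le8k$. Since $\beta=0$, we have $g_tT_0(X(t))g_t^T=\Sigma$. So $S_{g_t}-I$ is the sum of the forces, which we now compute.

*Cycles.* By (5.1), each link matrix satisfies $Z_qB=BZ_p$. Hence $\tilde B=B$, and (5.3) applies.

*Flag.* By (5.1), $g_t$ maps the $\theta$th subspace onto $\mathcal H_\theta\oplus\mathcal H_{\theta+1}$. The projections sum to $(\Lambda+(n+1)I)\oplus(\Lambda+nI)$. The force is therefore $\eta\Lambda+\frac\eta2(I\oplus-I)$.

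*Barrier.* By (5.2), each eigenvalue of its force has the form $\pm\lambda(\tanh(u-b)+\tanh(u+b))$ with $|u|\le4k$. Its modulus is at most $2\lambda e^{2|u|-2b}=O(\eta e^{-k})$.

So a plain core has total force $\frac\eta2(I\oplus-I)$ at the hub, up to errors $O(\eta e^{-k})$ at the hub and the reservoir. The other nodes have none. By Lemma 3,
$$\frac{d}{dt}F(X(t))=-(1+o(1))\,\omega,$$
and therefore
$$\min F\le F(X(3k))\le F(X(2k))-(1-o(1))k\omega.\tag{5.5}$$

*Probe.* Take $t=2k$ and $v\in W$. The range of $\pi_v$ is invariant under $Z$, so $g_t$ preserves it.

The operators $a_u$ with $u\ne v$ commute with $\pi_v$, and $a_v$ maps $\ker\pi_v$ isometrically onto the range of $\pi_v$. So $g_t$ maps the kernel of $\pi_v$ in the hub onto
$$\{(e^{-2k}x,\ y-e^{|v|-k}a_vx):x,y\in\ker\pi_v\subset\mathcal H\}.$$
The projection onto this subspace is within $e^{-k}$ of $0\oplus I$. With $\bar\pi=|W|^{-1}\sum_{v\in W}\pi_v$, the force of the probe is thus
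$$\eta\big((\bar\pi-I)\oplus\bar\pi\big)+O(\eta e^{-k}).$$

A probed core therefore has total force $\eta(\bar\pi-\frac12I)$ on both halves of the hub, up to the same errors as before. For a uniformly random subset $x$, the entry of $\bar\pi$ at $e_x$ has mean $\frac12$ and variance $1/(4|W|)$. So this force has trace norm $o(1)\,\eta2^n$.

Each of the at most $0.01M$ plain cores in $\mathcal D(J,\mathcal I)$ contributes $(1+o(1))\eta2^n$ to the trace norm. Every point of the ball is within $17k$ of $X(2k)$. Hence (2.1) gives
$$\min F'\ge F'(X(2k))-(0.17+o(1))k\omega.\tag{5.6}$$

Finally, the probe takes its weight from the filling of the hub, so $F'\ge F$ by Fischer's determinant inequality. Combining (5.5) and (5.6) proves the lemma. ∎

### 5.4 The two data give the same answers

Form a graph on the pairs $(p,v)$ of a node and a tree vertex. Each link matrix satisfies $B\pi_vB^{-1}=\pi_{v'}$, with $v'=v$ or $v'=c(v)$. For a link from $p$ to $q$, join $(p,v)$ to $(q,v')$.

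Let $\ell(p,v)$ be the distance from $(p,v)$ to the set $\{(o,u):u\text{ a leaf}\}$. Moving one step in the tree requires a full cycle, so
$$\ell(o,v)\ge N(k-|v|).$$

Let $\mathcal M_i$ consist of the positive definite matrices on the core space that are block diagonal with respect to the nodes, and whose block $X_p$ commutes with $\pi_v$ whenever $\ell(p,v)>i$. These are exactly the positive definite matrices that are block diagonal for a certain partition $\mathcal P_i$ of the coordinates. The partitions become coarser as $i$ grows. Put $L=\lfloor Nk/2\rfloor$.

**Lemma 11.** Let $i<L$ and $X\in\mathcal M_i$. The plain and probed cores have the same value of $\sum_jw_j\log\det(A_j^TXA_j)$. They also have the same value $T_{\rm c}(X)$ of $\sum_jw_jA_j(A_j^TXA_j)^{-1}A_j^T$, and $T_{\rm c}(X)\in\mathcal M_{i+1}$.

*Proof.* For $v\in W$ we have $\ell(o,v)\ge Nk/2>i$, so $X_o$ commutes with $\pi_v$. The probe then contributes exactly as much as the filling it replaces.

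A link contributes $2wY$ at $p$ and $2wBYB^T$ at $q$, where $Y=(X_p+B^TX_qB)^{-1}$. It contributes nothing between the two nodes. If one of the adjacent pairs $(p,v)$ and $(q,v')$ has $\ell>i+1$, then both have $\ell>i$. In that case $Y$ commutes with $\pi_v$, and $BYB^T$ commutes with $\pi_{v'}$.

If $\ell(o,v)>i$, then $v$ is not a leaf. The reflection $I-2\pi_v$ then preserves $X_o$ and every flag subspace, so it commutes with the contribution of the flag. The filling contributes a positive multiple of $X_p^{-1}$ at each node. ∎

**Proof of Theorem 5.** Put $k=\lfloor R/11\rfloor$ and $N=\lfloor\sqrt{k/\alpha}/15\rfloor$. For large $R_0$ we have $N\ge e^{2k}$ and $d_0\le2^n\sqrt{k/\alpha}$. The hypothesis on $d$ in each of the three parts gives $d\ge d_0$. Also $L\ge cR^{3/2}\sqrt{d/\epsilon}$.

By Lemma 9, all our data are instances of Problem 2. By Lemma 10, the minima for $\mathcal D(J,\emptyset)$ and $\mathcal D(J,\mathcal I)$ differ by more than $2\epsilon$ when $|\mathcal I|\ge0.99M$. It remains to show that the queries $X_0,\dots,X_{L-1}$ do not distinguish such a pair.

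Copy $r$ sees a query only through $J_r^TX_iJ_r$. The other parts of the datum do not depend on $J$ or $\mathcal I$. By Lemma 11, the two data give the same answers if
$$J_r^TX_iJ_r\in\mathcal M_i\qquad\text{for all }i<L\text{ and }r\in\mathcal I.\tag{5.7}$$

*(a)* Take $J=I$ and $\mathcal I=\{1,\dots,M\}$. Let $\Gamma_i$ be the group of diagonal sign matrices that are constant on the padding and on each block of $\mathcal P_i$ in each copy. These groups decrease with $i$.

We show by induction that $X_i$ commutes with $\Gamma_i$. If it does, then so does $T_0(X_i)$, because the set of vectors $a$ is invariant under sign changes. By Lemma 11, $G(X_i)$ then commutes with $\Gamma_{i+1}$. So $\Gamma_{i+1}$ fixes the whole history, and a coordinate-free method chooses an $X_{i+1}$ that commutes with $\Gamma_{i+1}$. This proves (5.7).

For the other two parts we use the decreasing sequence of groups
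$$\mathbf O_i=\Big\{\sum_{\mathsf b\in\mathcal P_i}\Pi_{\mathsf b}\otimes O_{\mathsf b}:\ O_{\mathsf b}\in O(M)\Big\},$$
where $\Pi_{\mathsf b}$ is the coordinate projection onto the block $\mathsf b$. Elements of $\mathbf O_i$ preserve the nodes and commute with $x\otimes I$ for $x\in\mathcal M_i$.

*(b)* We first record an elementary fact. Given any fixed number of bilinear forms on a Euclidean space of large enough dimension, there is a subspace of any prescribed dimension on which each form is a multiple of the inner product.

Indeed, a skew form vanishes on a subspace of half the dimension. For a symmetric form on $\mathbb R^{2m}$, take orthonormal eigenvectors $u_1,\dots,u_{2m}$ in increasing order of eigenvalue. In each plane $\langle u_j,u_{m+j}\rangle$, choose a unit vector on which the form equals the $m$th eigenvalue. These vectors span a suitable subspace. Now treat the symmetric and skew parts of the forms one at a time.

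The adversary maintains $J$ and answers truthfully for $\mathcal D(J,\emptyset)$. It also maintains disjoint *batches* of copies. On each batch, every earlier query $X_j$ compresses to $x_j\otimes I$ for some $x_j\in\mathcal M_j$. Initially all copies form one batch.

When $X_i$ arrives, write the compression of $J^TX_iJ$ to a batch of size $m$ as a $d_0\times d_0$ array of $m\times m$ matrices $X^{st}$. Fix a target size $m'$. We choose subspaces $W_{\mathsf b}\subset\mathbb R^m$ of dimension $m'$, one for each block of $\mathcal P_i$ in turn, such that:

- $X^{st}$ compresses to a scalar on $W_{\mathsf b}$ when $s,t\in\mathsf b$;
- $X^{st}$ pairs $W_{\mathsf b}$ and $W_{\mathsf b'}$ to zero when $s\in\mathsf b$, $t\in\mathsf b'$ and $\mathsf b\ne\mathsf b'$.

The second requirement imposes at most $d_0^2m'$ linear conditions on each new subspace. By the fact above, the choice is possible whenever $m$ is at least some number $\rho(m')$ that depends only on $m'$ and $d_0$.

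Repeat this in the orthogonal complements of the chosen subspaces until fewer than $\rho(m')$ dimensions remain. This defines an element $O\in\mathbf O_i$ that acts within the batch. After replacing $J$ by $JO$, the batch splits into batches of size $m'$ that are valid for $X_i$, and fewer than $\rho(m')$ leftover copies. The leftover copies are never moved again.

The replacement changes neither the earlier compressions nor the earlier answers, because $x_j$ and $T_{\rm c}(x_j)$ lie in $\mathcal M_i$ for $j<i$.

Define sizes by $m_L=1$ and $m_i=100L\,\rho(m_{i+1})$, and use the target size $m_{i+1}$ at query $i$. If $M\ge m_0$, each query loses at most a fraction $1/(100L)$ of the copies. The surviving copies form a set $\mathcal I$ with $|\mathcal I|\ge0.99M$ that satisfies (5.7). The number $m_0d_0$ depends only on $R$ and $\alpha$.

*(c)* Draw $J$ from Haar measure on $\mathbf O_0$, and take $\mathcal I=\{1,\dots,M\}$. Averaging the conjugates of $J^TX_iJ$ over $\mathbf O_i$ gives a matrix $\bar x_i\otimes I$ with $\bar x_i\in\mathcal M_i$.

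Consider the idealized oracle that answers as if every $J_r^TX_iJ_r$ were $\bar x_i$, and evaluates all other terms exactly. By Lemma 11, it answers identically for the two data. Moreover, given $X_i$, its answer depends on $J$ only through the coset $J\mathbf O_{i+1}$.

By induction, $X_i$ depends only on the method's coins and on $J\mathbf O_i$. Conditionally on these, $J$ is uniform on that coset. Each entry of $J_r^TX_iJ_r$ is then a bilinear form of norm at most $\|X_i\|$, evaluated at one uniform unit vector of $\mathbb R^M$ or at two independent ones. Its mean is the corresponding entry of $\bar x_i$.

By Lévy's concentration inequality, the entry deviates from its mean by more than $u\|X_i\|$ with probability at most $2e^{-c_1Mu^2}$, for an absolute $c_1>0$. Take $u=\tau/(2\kappa d_0)$. The hypothesis on $d$ gives $M\ge(\kappa d_0/\tau)^3$. Since $L\le d_0$, a union bound shows that no such deviation occurs with probability at least $0.9$.

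On that event, $\delta_T(J_r^TX_iJ_r,\bar x_i)\le\tau$ for all $r$ and $i$. By monotonicity and homogeneity, the idealized answers then have precision $\tau$ for both data. If a deviation does occur, the real oracle switches to exact answers from that query on.

No output is correct for both data. So the success probability, averaged over $J$ and the two data, is at most $0.5+0.1<2/3$. ∎

### 5.5 A matching method

We use the following theorem of d'Aspremont [11, Theorem 2.2]. Let $\psi$ be convex on a compact convex set $\mathcal Q$, with $\ell$-Lipschitz gradient in a Euclidean norm. Suppose that $\mathcal Q$ lies within distance $\rho$ of a known point of $\mathcal Q$. Suppose also that each gradient error $\zeta$ satisfies $|\langle\zeta,H-H'\rangle|\le\nu$ for all $H,H'\in\mathcal Q$. Then Nesterov's method, with $K$ gradient evaluations in $\mathcal Q$, finds a point of $\mathcal Q$ with error at most $2\ell\rho^2/K^2+3\nu$.

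**Proof of Theorem 6.** Put $\gamma=1/(18R)$. We maintain a matrix $X$ and a number $\Gamma$ such that
$$\|\log X\|\le2R,\qquad F(X)-\min F\le\Gamma .$$
By (2.1), we may start with $X=I$ and $\Gamma=2dR$. We work in the frame $X^{1/2}$, and write $S$ for $S_{X^{1/2}}$ and $X_H=X^{1/2}e^HX^{1/2}$. A step replaces $X$ by $X_H$, where $H$ approximately minimizes
$$\psi(H)=\langle S-I,H\rangle+\mathcal E(H)\quad\text{on}\quad\mathcal Q=\{\gamma(Y-\log X):Y=Y^T,\ \|Y\|\le R\}.$$

*The radius is preserved.* Elements of $\mathcal Q$ have norm at most $1/6$. For symmetric $H,H'$ of norm at most $1/6$, we have $\|e^H-e^{H'}\|\le e^{1/6}\|H-H'\|$, and hence $\delta_T(e^H,e^{H'})\le2\|H-H'\|$. Taking $H'=-\gamma\log X$ gives
$$\delta_T(X_H,I)\le\delta_T(X_H,X^{1-\gamma})+(1-\gamma)2R\le2R .$$

*The model makes progress.* For $\|H\|\le\frac12$, Lemma 3 gives $e^{-t}\varphi''(0)\le\varphi''(t)\le e^t\varphi''(0)$ for $t\ge0$. Integrating twice,
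$$\tfrac13\mathcal E(H)\le F(X_H)-F(X)-\langle S-I,H\rangle\le\mathcal E(H).\tag{5.8}$$
Let $H^*=\log(X^{-1/2}X^*X^{-1/2})$. Operator monotonicity of the logarithm gives $\|H^*+\log X\|\le R$, so $\gamma H^*\in\mathcal Q$. Apply the left inequality of (5.8) to $3\gamma H^*$, and then use convexity:
$$3\psi(\gamma H^*)\le F(X_{3\gamma H^*})-F(X)\le-3\gamma\,(F(X)-\min F).$$
By the right inequality of (5.8), minimizing $\psi$ within $\gamma\Gamma/2$ therefore lets us replace $\Gamma$ by $(1-\gamma/2)\Gamma$. We repeat the step while $\Gamma>\epsilon/2$.

*The cost of a step.* One evaluation gives $\hat S$ with $\delta_T(\hat S,S)\le\tau$. We use the norm $\|H\|_{\hat S}^2=\operatorname{tr}\hat SH^2$. Since
$$\mathcal E(H)\le\operatorname{tr}SH^2\le2\|H\|_{\hat S}^2,\qquad \operatorname{tr}\hat S\le2d,$$
we may take $\ell=4$ and $\rho^2=2\gamma^2R^2d$.

The gradient is $\nabla\psi(H)=S-I+SH+HS-2\Phi(H)$, where $\Phi(H)=\sum_jw_jP_jHP_j$. For $H\in\mathcal Q$ and $0<h\le1$, expanding each summand gives
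$$X^{1/2}\,T\big(X^{1/2}(I+hH)X^{1/2}\big)\,X^{1/2}=S-h\Phi(H)+E,\qquad 0\preceq E\preceq h^2S .$$
With $h=\sqrt\tau$, one further evaluation thus gives $\nabla\psi(H)$ up to $O(\sqrt\tau\,d)$ in trace norm. For small $c'$, this makes $3\nu\le\gamma\epsilon/8\le\gamma\Gamma/4$.

With $K=\lceil2\sqrt{dR/\Gamma}\,\rceil$ we also have $2\ell\rho^2/K^2\le\gamma\Gamma/4$. So a step costs $O(\sqrt{dR/\Gamma})$ evaluations.

These costs grow geometrically with ratio $(1-\gamma/2)^{-1/2}$, so their sum is
$$O\big(\gamma^{-1}\sqrt{dR/\epsilon}\big)=O\big(R^{3/2}\sqrt{d/\epsilon}\big).$$
A final evaluation returns $F(X)$ within $\tau d\le\epsilon/2$. Every operation commutes with orthogonal conjugation, and every query has condition number at most $\frac75e^{4R}\le e^{5R}$. ∎

## 6 Picard iterations for Brascamp–Lieb constants

**Proof of Corollary 7.** Use $\mathcal D(I,\emptyset)$, and let $F'$ be the objective of the datum with all cores probed. For each of the four maps and every parameter value, the induction in part (a) shows that $X_i$ commutes with $\Gamma_i$. Hence, for $i<L$,
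$$F(X_i)=F'(X_i)\ge\min F'>\min F+2\epsilon .$$
∎

Fix $R\ge R_0$ and $\epsilon$, and let $d\to\infty$. The bound stated in [21, Theorem 16] is then $O(\log d)$. Its one further parameter bounds the norms of the iterates, and these stay below $e^{2R}$ by monotonicity. Corollary 7 requires $\Omega(\sqrt d)$ iterations.

The proof in [21] uses a fixed point of $G_\mu$. None exists, since it would minimize $F+\mu\operatorname{tr}X$, and $F$ is scale invariant. We have read the theorem without the normalization $\sum_jw_j=1$ of [21, Proposition 3]. That normalization forces $d_j=d$ for all $j$, which excludes simple data when $d\ge2$.

**Proof of Proposition 8.** Normalization does not affect $\delta_H$, so we work with $G$. Let $X\preceq Y$ with $X\ne Y$. Put $V=\ker(Y-X)$ and $V'=\ker(T(X)-T(Y))$. Then $\dim V'=\dim\ker(G(Y)-G(X))$.

Each summand of $T(X)-T(Y)$ is positive semidefinite. So $A_j^TV'$ lies in the kernel of $(A_j^TXA_j)^{-1}-(A_j^TYA_j)^{-1}$. This kernel has dimension
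$$\dim\ker A_j^T(Y-X)A_j=d_j-\dim A_j^TV^\perp .$$
For a simple datum it follows that
$$\dim V'\le\sum_jw_j\dim A_j^TV'\le d-\sum_jw_j\dim A_j^TV^\perp .$$
The right side is less than $\dim V$ if $V\ne0$, and is zero if $V=0$. So $G^i(X)\prec G^i(Y)$ for $i\ge\dim V$.

Now let $X,Y$ be non-proportional, with best constants $aX\preceq Y\preceq bX$. The kernels of $Y-aX$ and $bX-Y$ meet only in $0$, so one of them has dimension at most $q$. After $q$ steps the corresponding inequality is strict, and $\delta_H$ has decreased.

For sharpness, take the rank-one datum with vectors $e_1$, $e_d$ and $e_i\pm e_{i+1}$ for $1\le i<d$, all of weight $\frac12$. It has $T(I)=I$. These vectors span $\mathbb R^d$ and their non-orthogonality graph is connected, so Lemma 4 shows that the datum is simple. On $X=\operatorname{diag}(x)$, the matrix $T(X)$ is diagonal, with
$$T(X)_{ii}=\frac1{x_{i-1}+x_i}+\frac1{x_i+x_{i+1}},\qquad x_0=x_1,\quad x_{d+1}=x_d .$$
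Start with $x_i=1$ for $i\le q$ and $x_i=2$ otherwise. After $q-1$ steps the first entry is still $1$ and the last is still $2$. The Hilbert distance to the fixed point $I$ has therefore not decreased. ∎

## 7 Discussion

The iteration bound stated in [21] cannot be recovered by another regularization, or by any other coordinate-free use of $G$. In high dimension the optimal cost is polynomial in $d/\epsilon$, and the exponent of $\log(\Delta/\delta)$ is $3/2$.

The lower bound has three limitations.

- It counts evaluations and does not restrict algorithms that read the matrices $A_j$. The hard data have exponentially many maps.
- It needs a dimension that is doubly exponential in $R$, and part (b) needs a far larger one. It says nothing about fixed $d$ and $\epsilon\to0$.
- It leaves open whether randomized methods with exact answers can do better.
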